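# Near-Optimal Preference Elicitation with Combinatorial Choice Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn a person's preferences is to show her a slate of up to $k$ out of $n$ items, record her choice, and select the next slate in light of her answers. Under the multinomial logit model, the best such questionnaire solves a partially observed planning problem with about $n^k$ actions. We give polynomial-time policies that compete with it. Given $M$ possible user types, we identify the user with error probability $\delta$ using $O(\log(M/\delta))$ times the optimal number of queries. The factor does not depend on $n$, on $k$, or on the range of the utilities. We prove related guarantees for arbitrary bounded losses and for continuous priors. The main ingredient is a constant-factor approximation for finding the slate on which an arbitrary mixture of logit users disagrees most, an objective that is neither monotone nor submodular. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the logarithmic factor is necessary for $\delta=1/(4M)$, and without the logit assumption no factor $n^{1-\epsilon}$ is possible even for two types.

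## 1 Introduction

In preference elicitation, a system questions a user before making a decision on her behalf. A standard question is the *choice query*, which presents a few items and asks for the favorite. Such queries are used in conjoint analysis, in recommendation for new users, and in learning rewards from human feedback. Each query costs the user some attention, so the system should ask as few as possible.

We study the usual model of this task. The user has one of $M$ known types. A type assigns a positive weight to each of $n$ items, and the user picks from a slate with probability proportional to these weights. The system may show any slate of at most $k$ items and may adapt to earlier answers.

The optimal questionnaire is the solution of a partially observable Markov decision process (Boutilier 2002). Two things make it hard to compute. The value of a query depends on the queries that follow, and there are about $n^k$ queries to choose from at each step. Earlier methods that handle the first difficulty enumerate all queries. Those that handle the second have one-step guarantees, or none. Asking only about pairs avoids the enumeration, but it can multiply the number of queries by $\Omega(k)$. To our knowledge the following question has remained open:

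> Is there a policy, computable in time polynomial in $n$, $k$ and $M$, that is within a logarithmic factor of the optimal adaptive questionnaire?

We answer it affirmatively in Section 5.

- **Identification.** We identify the type with error $\delta$ using $O(\log(M/\delta))$ times the number of queries that the best policy needs for error $1/3$.
- **Decisions.** For every loss in $[0,1]$, we come within $\epsilon$ of the Bayes risk of the best $T$-query policy using $O(T\epsilon^{-2}\log M)$ queries. For $d$-dimensional linear utilities, $\log M$ is replaced by $\tilde O(d)$, given access to posterior samples.
- **Limits.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither the logarithm in the first result nor the logit assumption can be removed.

The core of the work is the choice of a single slate. We score a slate by the average squared Hellinger distance between the answer distributions of two random types. One attractive item can reduce this score to almost zero, because every type then picks that item. Appendix F gives an example in which building a slate greedily loses a factor $\Omega(k)$. We show that the score can nevertheless be approximated within an absolute constant. After all weights are measured against a suitable anchor item, a submodular function bounds the score from above. This bound can be very loose on a given slate, but whenever it is, one of a few explicit sub-slates attains it up to a constant.

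## 2 Related Work

The closest work is that of Viappiani and Boutilier (2010). They show that an optimal recommendation set is a myopically optimal choice query when answers are noiseless, and that it is optimal up to an additive error under logit noise. This yields efficient greedy query selection, with a guarantee for one query. Later methods search for the next query by mixed-integer programming (Sauré and Vielma 2019), gradient ascent (Vendrov et al. 2020) or randomized search (Fukuda and Inoue 2026). Pallone, Frazier and Henderson (2017) do obtain sequential guarantees for entropy reduction. They assume a continuum of alternatives and a fixed noise channel, whereas we allow an arbitrary finite catalog and noise that depends on the slate and the user.

Bayesian active learning offers guarantees against the optimal adaptive policy for general noisy tests (Golovin, Krause and Ray 2010; Chen et al. 2015; Chen, Hassani and Krause 2017; Gan, Jia and Li 2021). These algorithms scan the list of tests, which here takes time about $n^k$ per query. Their factors also depend on noise or separation parameters.

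Optimizing a slate for a mixture of logit users is studied in assortment planning. There the objective is revenue, and it is hard to approximate within polynomial factors (Désir, Goyal and Zhang 2022). Theorem 3 shows that disagreement behaves very differently.

Several of our tools are known. The cost-benefit greedy rule goes back to Wolsey (1982). David, Di Castro and Karnin (2016) use greedy selection to produce a short list of slates that are then compared on the true objective, in their case session length. The sequential analysis combines subadditivity of the Hellinger distance (Jayram 2009), comparison with a reference model (Foster et al. 2021), a potential over pairs of hypotheses (Golovin, Krause and Ray 2010), and tempered likelihoods (Zhang 2006). The hardness proofs adapt reductions of Laber and Nogueira (2004) and Aouad et al. (2018). Our main new contribution is the slate selection algorithm and its analysis.

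## 3 Problem Formulation

We describe the interaction, fix notation, and define the two goals of elicitation.

### 3.1 Choice Queries

Let $L$ be a set of $n$ items and let $2\le k\le n$. A *slate* is a nonempty set $S\subseteq L$ with $|S|\le k$. The user may also have a "none of these" answer, denoted $0$. We put $O=\{0\}$ if she does and $O=\emptyset$ otherwise, and write $S^+=S\cup O$. Our upper bounds hold in both cases.

The user has a hidden type $m\in[M]$, where $M\ge2$. Shown $S$, she returns an element of $S^+$ drawn from a known distribution $P_m^S$, independently of the past. A *policy* selects slates adaptively, possibly at random and with repetitions, and then outputs a decision.

### 3.2 Notation

Logarithms are natural. Running times count arithmetic operations, including square roots. For a vector $x$ and a set of coordinates $B$, let $\|x\|_B^2=\sum_{\ell\in B}x(\ell)^2$. For distributions on a finite set, let
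$$h(P,Q)=1-\sum_\ell\sqrt{P(\ell)Q(\ell)}=\tfrac12\|\sqrt P-\sqrt Q\|^2 .$$
We use the standard inequalities $\mathrm{TV}^2\le 2h\le \mathrm{KL}$.

A *belief* $w$ is a distribution over types. The *disagreement* of a slate is
$$F_w(S)=\mathbb E_{m,m'\sim w}\,h(P_m^S,P_{m'}^S),$$
where $m$ and $m'$ are independent. Let $F_w^*=\max_S F_w(S)$. Let $I_w(S)$ be the mutual information between $m\sim w$ and the answer to $S$. We omit $w$ when it is fixed. The following facts are proved in Appendix A.

**Observation 1.** *(i) For any family $(P_m)$ of distributions on a finite set, and any distribution $Q$,*
$$\mathbb E\,h(P_m,P_{m'})=1-\|\mathbb E\sqrt{P_m}\|^2=\mathbb E\|\sqrt{P_m}-\mathbb E\sqrt{P_m}\|^2\le 2\,\mathbb E\,h(P_m,Q).$$
*(ii) For every slate, $F(S)\le I(S)\le 2F(S)\left(2+\log\frac{k+1}{F(S)}\right)$.*

In particular, $F(S)$ can be computed in time $O(M|S|)$.

### 3.3 The Goals of Elicitation

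In *identification*, a policy is $\delta$-correct if under every type it stops and names that type with probability at least $1-\delta$. Its *cost* is the largest expected number of queries over all types. We denote by $\mathrm{OPT}_\delta$ the infimum of the costs of $\delta$-correct policies.

In a *decision problem* we are given a prior $\pi$, a finite set of decisions, and a loss in $[0,1]$ for each type and decision. For example, the decision may be an item to recommend and the loss its normalized regret. We denote by $\mathrm{Risk}^*(T)$ the least expected loss of a policy that makes at most $T$ queries.

Neither benchmark is limited in computation.

## 4 The Response Model

Our only assumption about the answers is the multinomial logit model.

**Assumption 1.** *Each type has weights $v_m(\ell)>0$ for $\ell\in L\cup O$, and*
$$P_m^S(\ell)=\frac{v_m(\ell)}{v_m(S^+)},\qquad\text{where } v_m(B)=\sum_{\ell\in B}v_m(\ell).$$

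The weights are otherwise arbitrary. Types may be very close to each other, and weight ratios may be so large that answers are nearly deterministic.

## 5 Approximating the Optimal Questionnaire

We first select one slate, then turn to sequences of queries and to continuous priors. We end with lower bounds.

### 5.1 Handling the Number of Slates by Anchoring

Fix a belief $w$. The items of a slate interact through the denominator $v_m(S^+)$. To remove this interaction we normalize by a part of the slate that is fixed in advance.

**Definition 2.** *For an* anchor *$a\in L$, put $A=\{a\}\cup O$ and*
$$z_m(\ell)=\sqrt{v_m(\ell)/v_m(A)},\qquad \ell\in L\cup O.$$
*For $\ell\in L$, let $\mu(\ell)$ be the smallest median of $z_m(\ell)$ under $w$. If $O=\{0\}$, let $\mu(0)=\sqrt{1-\mu(a)^2}$. An item $\ell\in L\setminus\{a\}$ is* light *if $\mu(\ell)^2\le2$. For a scale $\kappa\ge1$ and a set $R$ of light items, define*
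$$f_\kappa(R)=\mathbb E\min\Big\{1,\frac{\|z_m-\mu\|^2_{A\cup R}}{\kappa}\Big\},\qquad c_\kappa(R)=\frac{|R|}{k-1}+\frac{\|\mu\|_R^2}{\kappa}.$$

Note that $\|z_m\|_A=\|\mu\|_A=1$, and that $\mu(0)$ is a median of $z_m(0)$. The function $f_\kappa$ is an average of truncated nonnegative additive functions, so it is monotone and submodular.

**Algorithm Anchored Greedy, $\mathrm{AG}(w)$.** Start with a list of all two-item slates. For every anchor $a$ and every power of two $\kappa\in[1,2k)$, do the following.

1. Start from $R=\emptyset$. While $c_\kappa(R)<1$ and some light item is outside $R$, add such an item maximizing $\big(f_\kappa(R\cup\{\ell\})-f_\kappa(R)\big)/c_\kappa(\{\ell\})$.
2. Add $\{a\}\cup R$ to the list.
3. Scan $R$ in any order, collecting items into a set $B$. Whenever $\|\mu\|_B^2\ge1$, call $B$ a *block*, add $\{a\}\cup B$ to the list, and start a new empty set.

Return the listed slate of largest disagreement.

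Every item costs at least $1/(k-1)$, so $|R|\le k-1$ and all listed sets are slates.

Step 3 guards against one failure. If the types differ mainly in their weight for the anchor, then all the ratios $z_m(\ell)$ fluctuate together. This makes $f_\kappa$ large, although a crowded slate reveals little because the anchor is rarely chosen from it. A block has median weight comparable to that of the anchor, so showing the two together exposes this fluctuation.

**Theorem 3.** *Under Assumption 1, for every belief $w$, Anchored Greedy runs in time $O(Mn^2k\log k)$ and returns a slate $S$ with*
$$F_w(S)\ge F_w^*/C_0,$$
*where $C_0$ is an absolute constant.*

The proof, in Appendix C, gives $C_0=4\cdot10^6$. The same slate also approximates information gain, the usual criterion of Bayesian experimental design.

**Corollary 4.** *If $I^*=\max_S I_w(S)>0$, then $I_w(\mathrm{AG}(w))=\Omega\big(I^*/\log(k/I^*)\big)$.*

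### 5.2 Handling Adaptivity

Let $\Lambda_m$ be the likelihood of the answers so far under type $m$. The *identification policy* asks $\mathrm{AG}(w)$ for the belief $w(m)\propto\Lambda_m^{1/4}$. It stops and names $m$ as soon as $\Lambda_m\ge(M/\delta)\Lambda_{m'}$ for all $m'\ne m$.

**Theorem 5.** *Under Assumption 1, for every $\delta\in(0,1/3]$ and every instance with $\mathrm{OPT}_{1/3}<\infty$, the identification policy is $\delta$-correct and has cost*
$$O\big(\mathrm{OPT}_{1/3}\cdot\log(M/\delta)\big).$$

Since $\mathrm{OPT}_{1/3}\le\mathrm{OPT}_\delta$, this is an $O(\log M)$-approximation whenever $\delta\ge1/\mathrm{poly}(M)$.

The *Bayesian policy* asks $\mathrm{AG}(w)$ for the posterior $w(m)\propto\pi(m)\Lambda_m$. After $N$ queries it takes the decision of least posterior expected loss. Let $\mathrm{Risk}(N)$ be its expected loss and let $H(\pi)\le\log M$ be the entropy of the prior.

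**Theorem 6.** *Under Assumption 1, for every decision problem and all $T,N\ge1$,*
$$\sqrt{\mathrm{Risk}(N)}\le\sqrt{\mathrm{Risk}^*(T)}+\sqrt{\frac{20C_0\,T\,H(\pi)}{N}} .$$

Thus $N=O(T\epsilon^{-2}\log M)$ queries give risk at most $\mathrm{Risk}^*(T)+\epsilon$, and $N=O(T\epsilon^{-1}\log M)$ give at most $2\,\mathrm{Risk}^*(T)+\epsilon$. The queries depend on neither $T$ nor the loss. Both theorems are proved in Appendix D.

### 5.3 Handling a Continuum of Types

Now let $\pi$ be an arbitrary prior on weight vectors, and suppose that we can sample from its posteriors. In each round, the *sampling policy* draws $2\lceil Nk\log n\rceil$ independent types from the posterior and runs Anchored Greedy on their empirical distribution. After $N$ rounds it takes the Bayes decision. Let $\Gamma_N$ be the supremum, over $N$-query policies, of the mutual information between the type and the transcript.

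**Theorem 7.** *Under Assumption 1, for every decision problem and all $T,N\ge1$, the sampling policy satisfies*
$$\sqrt{\mathrm{Risk}(N)}\le\sqrt{\mathrm{Risk}^*(T)}+\sqrt{\frac{80C_0\,T\,(\Gamma_N+1)}{N}} .$$
*Suppose further that the type is $\theta\in\mathbb R^d$ with $\mathbb E\|\theta-\mathbb E\theta\|^2\le d\sigma^2$, and that $v_\theta(\ell)=e^{\langle\theta,\phi_\ell\rangle}$ with $\|\phi_\ell\|\le1$. Then $\Gamma_N\le\frac d2\big(1+\log(1+N\sigma^2)\big)$.*

The second part covers the standard model of conjoint analysis. The proof is in Appendix D.

### 5.4 Limits of Efficient Elicitation

Call a policy *efficient* if it computes each step in time polynomial in the size of the instance and the number of previous queries. The following is proved in Appendix E.

**Theorem 8.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) For $\delta=1/(4M)$, no efficient policy is $\delta$-correct with cost at most $\frac1{100}\log M\cdot\mathrm{OPT}_\delta$ on all instances satisfying Assumption 1.*

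*(b) Replace Assumption 1 by the following model. A type is a list of rankings, and for each query the user draws a ranking uniformly from her list and returns its highest item in the slate. Then for every $\epsilon>0$, no efficient policy is $1/3$-correct with cost at most $n^{1-\epsilon}\,\mathrm{OPT}_{1/3}$ on all instances, even with $M=2$.*

## 6 Discussion and Conclusions

Under the logit model, the exponential number of slates is no obstacle to near-optimal elicitation. A slate of nearly maximal disagreement can be found in polynomial time, and repeatedly asking such slates competes with every adaptive questionnaire. For general random-ranking users the same task is hard to approximate within a polynomial factor.

Some questions remain. Our constant $C_0$ is large and we have not optimized it, so the guarantees describe scaling and do not predict performance on small slates. The logarithmic factor is shown to be necessary only for error $1/(4M)$, and Theorems 6 and 7 allow a small increase in risk. It would also be useful to treat queries in which the user ranks the whole slate.

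## Appendix A: Proof of Observation 1

Write $u_m=\sqrt{P_m}$ and $\bar u=\mathbb Eu_m$. Each $u_m$ is a unit vector, so
$$\mathbb E\,h(P_m,P_{m'})=1-\|\bar u\|^2=\mathbb E\|u_m-\bar u\|^2 .$$
The mean minimizes expected squared distance, which gives (i).

For (ii), take $P_m=P_m^S$ and $p=\mathbb EP_m$. Then $I(S)=\mathbb E\,\mathrm{KL}(P_m\|p)\ge2\,\mathbb E\,h(P_m,p)\ge F(S)$.

The upper bound uses the standard comparison
$$\varphi(t):=2t^2\log t-t^2+1\le\big(2+2\max\{0,\log t\}\big)(t-1)^2 .$$
To verify it, consider the right side minus the left, which vanishes at $t=1$ together with its derivative. For $t\le1$ its derivative is $4(t-1-t\log t)\le0$. For $t\ge1$ its second derivative is $6-4/t-2/t^2\ge0$.

Let $s_\ell=p(\ell)-\bar u(\ell)^2$, so that $s_\ell\le p(\ell)$ and $\sum_\ell s_\ell=F(S)$. Since $\bar u(\ell)\le\sqrt{p(\ell)}$, we have $\mathbb E(u_m(\ell)-\sqrt{p(\ell)})^2\le2s_\ell$. Using also $u_m(\ell)\le1$,
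$$I(S)=\sum_\ell p(\ell)\,\mathbb E\,\varphi\Big(\frac{u_m(\ell)}{\sqrt{p(\ell)}}\Big)\le\sum_\ell2s_\ell\Big(2+\log\frac1{p(\ell)}\Big)\le\sum_\ell2s_\ell\Big(2+\log\frac1{s_\ell}\Big).$$
The sum has at most $k+1$ terms, and concavity gives the claim. $\square$

## Appendix B: Auxiliary Lemmas

The first lemma is the usual analysis of the cost-benefit greedy rule.

**Lemma 9.** *Fix $a$ and $\kappa$, and let $R$ be the set built in Step 1. Every set $R^*$ of light items with $c_\kappa(R^*)\le3$ satisfies $f_\kappa(R^*)\le4f_\kappa(R)$.*

**Proof.** If Step 1 exhausts the light items, monotonicity gives the claim. Otherwise it ends with $c_\kappa(R)\ge1$.

Consider an intermediate set $R'$ with gap $D=f_\kappa(R^*)-f_\kappa(R')>0$. By monotonicity and submodularity, the marginal gains of the items in $R^*\setminus R'$ sum to at least $D$. Their costs sum to at most $3$. The selected item $\ell$ therefore gains at least $c_\kappa(\{\ell\})D/3$, and the new gap is at most $e^{-c_\kappa(\{\ell\})/3}D$. The initial gap is at most $f_\kappa(R^*)$, so $f_\kappa(R)\ge(1-e^{-1/3})f_\kappa(R^*)\ge f_\kappa(R^*)/4$. $\square$

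The second lemma says that when no slate has much disagreement, no short adaptive policy learns much. A *transcript* consists of the slates, the answers and the final decision.

**Lemma 10.** *Fix a belief $w$ and a policy making at most $T$ queries. Let $\mathbf P_m$ be the law of its transcript under type $m$. There is a law $\mathbf Q$, determined by $w$ and the policy, such that*
$$\mathbb E_{m\sim w}\,h(\mathbf P_m,\mathbf Q)\le10\,T\,F_w^* .$$

**Proof.** For a slate $S$, let $\bar u=\mathbb E_m\sqrt{P_m^S}$ and $Q^S(\ell)=\bar u(\ell)^2/\|\bar u\|^2$. Then
$$\mathbb E_m\,h(P_m^S,Q^S)=1-\|\bar u\|\le1-\|\bar u\|^2\le F_w^*. \tag{1}$$
Let $\mathbf Q$ be the law of the transcript when each slate $S$ is answered from $Q^S$.

Fix $m$ and work under $\mathbf Q$. Denote the slates and answers by $S_t$ and $o_t$, and put
$$h_t=h(P_m^{S_t},Q^{S_t}),\qquad Y_t=\prod_{i\le t}\sqrt{P_m^{S_i}(o_i)/Q^{S_i}(o_i)} .$$
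After the policy stops, set $h_t=0$ and keep $Y_t$ constant. Then $h(\mathbf P_m,\mathbf Q)=1-\mathbb EY_T$, and $Y_t^2$ is a martingale of mean $1$. Given the past and $S_t$, the mean of $Y_t$ is $Y_{t-1}(1-h_t)$.

Let $\tau$ be the first time that $Y_t>2$, or $T$ if there is none. Then
$$\varepsilon:=1-\mathbb EY_\tau=\mathbb E\sum_{t\le\tau}Y_{t-1}h_t\le2\,\mathbb E\sum_{t\le T}h_t,\qquad \mathbb E(Y_\tau-1)^2=2\varepsilon .$$
We have $Y_T\ge Y_\tau\mathbf 1\{Y_\tau\le2\}$, and $y\le2(y-1)^2$ for $y\ge2$. Hence
$$1-\mathbb EY_T\le\varepsilon+\mathbb E\big[Y_\tau\mathbf 1\{Y_\tau>2\}\big]\le5\varepsilon\le10\,\mathbb E\sum_{t\le T}h_t .$$
The law $\mathbf Q$ does not depend on $m$, so we may average over $m$ and apply (1). $\square$

## Appendix C: Proof of Theorem 3

Throughout, $m\sim w$. Lemma 11 finds an anchor for the optimal slate. Lemma 12 bounds disagreement from above by the anchored quantity
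$$\Phi(S)=\mathbb E\min\Big\{1,\frac{\|z_m-\mu\|^2_{S^+}}{\|\mu\|^2_{S^+}}\Big\},$$
defined for slates containing the anchor. Lemmas 13 and 14 give the converse.

**Lemma 11 (Existence of an anchor).** *Suppose that every two-item slate has disagreement at most $1/2000$. Then every slate $S$ contains an anchor for which all other items of $S$ are light.*

**Proof.** Put $\tilde v_m(\ell)=v_m(\ell)+v_m(O)/2$. Write $\ell\succ\ell'$ if $\Pr[\tilde v_m(\ell)>2\tilde v_m(\ell')]>1/2$. This relation is irreflexive. We show that it is transitive.

Suppose $\ell\succ\ell'$, and let
$$X_m=\frac{\tilde v_m(\ell)}{\tilde v_m(\ell)+\tilde v_m(\ell')}=P_m^{\{\ell,\ell'\}}(\ell)+\tfrac12P_m^{\{\ell,\ell'\}}(O).$$
This is the mean of a $[0,1]$-valued function of the answer. Thus $\mathrm{TV}^2\le2h$ gives $\mathbb E(X_m-X_{m'})^2\le2F(\{\ell,\ell'\})\le1/1000$.

Let $q=\Pr[X_m\le3/5]$. Since $\Pr[X_m>2/3]>1/2$, the same expectation is at least $2\cdot\frac12\cdot q\cdot(1/15)^2$. Hence $q<1/4$. In other words, $\tilde v_m(\ell)>\frac32\tilde v_m(\ell')$ with probability above $3/4$.

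If $\ell\succ\ell'\succ\ell''$, a union bound now gives $\tilde v_m(\ell)>\frac94\tilde v_m(\ell'')$ with probability above $1/2$. So $\ell\succ\ell''$.

Let $a$ be a maximal element of $S$ under $\succ$. For each $\ell\in S\setminus\{a\}$, with probability at least $1/2$,
$$v_m(\ell)\le\tilde v_m(\ell)\le2\tilde v_m(a)\le2v_m(A).$$
Therefore $\mu(\ell)^2\le2$. $\square$

For the next two lemmas, fix an anchor $a$ and a slate $S\ni a$. Restrict all vectors to $S^+$ and write
$$K=\|\mu\|^2,\qquad \nu=\frac{\mu}{\sqrt K},\qquad x_m=\frac{z_m}{\sqrt K},\qquad u_m=\sqrt{P_m^S},\qquad \bar u=\mathbb Eu_m .$$
Then $\nu$ is a unit vector, each $\nu(\ell)$ is a median of $x_m(\ell)$, and $\Phi(S)=\mathbb E\min\{1,\|x_m-\nu\|^2\}$. By Assumption 1, $u_m$ is a positive multiple of $x_m$.

**Lemma 12 (Upper bound).** $F(S)\le2\Phi(S)$.

**Proof.** Apply Observation 1(i) with $\sqrt Q=\nu$. Since $\langle u_m,\nu\rangle\in[0,1]$,
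$$F(S)\le2\,\mathbb E(1-\langle u_m,\nu\rangle)\le2\,\mathbb E(1-\langle u_m,\nu\rangle^2).$$
The last integrand is the squared distance from $\nu$ to the line spanned by $u_m$. That line contains $0$ and $x_m$, so the integrand is at most $\min\{1,\|x_m-\nu\|^2\}$. $\square$

Small disagreement determines the direction of $x_m$ but not its length. The next lemma recovers the length from a set $B$ of coordinates on which both $u_m$ and $z_m$ are stable.

For a real random variable $X$, write $[\![X]\!]=(\mathbb E\min\{1,X^2\})^{1/2}$. This quantity is monotone in $|X|$ and is at most the $L_2$ norm. It is subadditive by Minkowski's inequality, and $[\![cX]\!]\le c[\![X]\!]$ for $c\ge1$.

**Lemma 13 (Recovering the scale).** *Let $B\subseteq S^+$ satisfy $\|\mu\|_B\ge1$. Put*
$$\alpha=\sqrt{F(S)},\qquad \beta=\big(K\,\mathbb E\|u_m-\bar u\|_B^2\big)^{1/2},\qquad \gamma=[\![\,\|z_m\|_B/\|\mu\|_B-1\,]\!].$$
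*Then $\sqrt{\Phi(S)}\le8\alpha+8\beta+6\gamma$.*

**Proof.** Since $\Phi\le1$, we may assume $\alpha+\gamma\le1/6$. Let $b=\|\nu\|_B\ge K^{-1/2}$, and define
$$\rho_m=\frac{\|x_m\|_B}{b},\qquad t_m=\frac{\|u_m\|_B}{b},\qquad s=\frac{\|\bar u\|_B}{b}.$$
As $u_m$ is a positive multiple of $x_m$, the vectors $\rho_mu_m$ and $t_mx_m$ are equal. Call this vector $y_m$. We have $\|y_m-\bar u\|\le|\rho_m-1|+\|u_m-\bar u\|$ and $|t_m-s|\le\|u_m-\bar u\|_B/b$. Therefore
$$[\![\,\|y_m-\bar u\|\,]\!]\le\alpha+\gamma,\qquad \mathbb E(t_m-s)^2\le\beta^2. \tag{2}$$

*First part: $\bar u$ is close to $s\nu$.* Let $\mathcal G$ be the event that $|t_m-s|\le3\beta$ and $\|y_m-\bar u\|\le1$. By (2), it fails with probability at most $1/9+1/36<1/4$. For each coordinate put
$$e(\ell)=\max\{0,\ |\bar u(\ell)-s\nu(\ell)|-3\beta\nu(\ell)\}.$$

Suppose $\bar u(\ell)\ge s\nu(\ell)$. Because $\nu(\ell)$ is a median, the event $\mathcal G\cap\{x_m(\ell)\le\nu(\ell)\}$ has probability at least $1/4$. On it, $y_m(\ell)\le(s+3\beta)\nu(\ell)$, so $|y_m(\ell)-\bar u(\ell)|\ge e(\ell)$. If instead $\bar u(\ell)<s\nu(\ell)$, the same conclusion holds on $\mathcal G\cap\{x_m(\ell)\ge\nu(\ell)\}$, where $y_m(\ell)\ge(s-3\beta)\nu(\ell)$.

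Summing over the coordinates,
$$\tfrac14\|e\|^2\le\mathbb E\big[\|y_m-\bar u\|^2\mathbf 1_{\mathcal G}\big]\le(\alpha+\gamma)^2 .$$
Hence
$$\|\bar u-s\nu\|\le\|e\|+3\beta\le r:=2\alpha+3\beta+2\gamma. \tag{3}$$
Also $\|\bar u\|=\sqrt{1-\alpha^2}\ge1-\alpha$, so $s\ge1-\alpha-r$.

*Second part: $x_m$ is close to $\nu$.* Let
$$\xi_m=\|y_m-\bar u\|+|t_m-s|+r+\alpha .$$
Then $t_m\ge1-\xi_m$. By (3), $t_m\|x_m-\nu\|=\|y_m-t_m\nu\|\le\xi_m$. If $\xi_m\le1/2$, these give $\|x_m-\nu\|\le2\xi_m$. So in every case $\min\{1,\|x_m-\nu\|\}\le2\min\{1,\xi_m\}$. By (2),
$$\sqrt{\Phi(S)}\le2[\![\xi_m]\!]\le2\big((\alpha+\gamma)+\beta+r+\alpha\big)=8\alpha+8\beta+6\gamma .\qquad\square$$

We apply this lemma twice. The anchor fixes the scale of one block, and that block fixes the scale of the whole slate.

**Lemma 14 (Lower bound).** *Let $S=\{a\}\cup R$ be a slate from Step 2, with blocks $B_1,\dots,B_g$. Let $\Delta$ be the largest disagreement among $S$ and the slates $\{a\}\cup B_j$. Then $\Phi(S)\le10^5\Delta$.*

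**Proof.** Consider first any slate $S'\ni a$ with $\|\mu\|^2_{S'^+}\le4$. Apply Lemma 13 to $S'$ with $B=A$. Here $\gamma=0$ and $\beta\le2\alpha$, so
$$\sqrt{\Phi(S')}\le24\sqrt{F(S')}. \tag{4}$$

All items of $R$ are light, so each block has $1\le\|\mu\|_{B_j}^2<3$. The items left outside the blocks contribute less than $1$. Thus $K=\|\mu\|_{S^+}^2<2+3g$. If $g=0$, then (4) applies to $S$ and proves the claim.

Otherwise $K\le5g$. The blocks are disjoint and $\mathbb E\|u_m-\bar u\|^2=F(S)$, so some block $B$ has $\mathbb E\|u_m-\bar u\|_B^2\le F(S)/g$. Apply Lemma 13 to $S$ and this block. We have $\alpha\le\sqrt\Delta$ and $\beta\le\sqrt{5\Delta}$.

To bound $\gamma$, let $S'=\{a\}\cup B$. Since $\|\mu\|_B\ge1$ and $\|\mu\|_{S'^+}\le2$,
$$\Big|\frac{\|z_m\|_B}{\|\mu\|_B}-1\Big|\le\|z_m-\mu\|_B\le2\,\frac{\|z_m-\mu\|_{S'^+}}{\|\mu\|_{S'^+}} .$$
By (4), $\gamma\le2\sqrt{\Phi(S')}\le48\sqrt\Delta$. Therefore
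$$\sqrt{\Phi(S)}\le(8+8\sqrt5+288)\sqrt\Delta\le314\sqrt\Delta.\qquad\square$$

**Proof of Theorem 3.** If some pair has disagreement above $1/2000$, we are done, because all pairs are listed and $F^*\le1$.

Otherwise let $S^*$ be an optimal slate. By Lemma 11, $S^*=\{a\}\cup R^*$ for an anchor $a$ and a set $R^*$ of light items. Then $K^*=1+\|\mu\|_{R^*}^2$ lies in $[1,2k)$. The algorithm therefore tries a scale with $\kappa\le K^*<2\kappa$. At this scale, $c_\kappa(R^*)\le3$ and $\Phi(S^*)\le f_\kappa(R^*)$.

Let $S=\{a\}\cup R$ be the slate built for this anchor and scale. Before its last item was added, $R$ had cost below $1$. Hence $\|\mu\|_{S^+}^2\le1+\kappa+2\le4\kappa$, which gives $f_\kappa(R)\le4\Phi(S)$. By Lemmas 12, 9 and 14,
$$F^*\le2\Phi(S^*)\le2f_\kappa(R^*)\le8f_\kappa(R)\le32\,\Phi(S)\le3.2\cdot10^6\,\Delta .$$
The returned slate has disagreement at least $\Delta$.

For the running time, the pairs and the weighted medians take $O(Mn^2)$ operations. There are $O(n\log k)$ choices of $(a,\kappa)$. Each requires at most $k$ greedy steps of $O(Mn)$ operations, and $O(Mk)$ more to evaluate its listed slates. $\square$

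**Proof of Corollary 4.** Let $S$ attain $I^*$ and put $x=(k+1)/F(S)$. By Observation 1(ii) and $2+\log x\le2\sqrt x$, we have $I^*\le4\sqrt{(k+1)F(S)}$. Thus $x\le(4(k+1)/I^*)^2$. Substituting into Observation 1(ii) gives
$$F(S)\ge\frac{I^*}{4+4\log(4(k+1)/I^*)} .$$
As $I^*\le\log(k+1)$, the denominator is $O(\log(k/I^*))$. Finally, $I(\mathrm{AG}(w))\ge F(\mathrm{AG}(w))\ge F(S)/C_0$. $\square$

## Appendix D: Proofs of Theorems 5, 6 and 7

We first show that cheap identification forces large disagreement under every belief. Write $\mathrm{OPT}=\mathrm{OPT}_{1/3}$. A $1/3$-correct policy must ask a query with probability at least $1/3$, so $\mathrm{OPT}\ge1/3$.

**Lemma 15.** *For every belief $w$ on $[M]$, we have $F_w^*\ge(1-\|w\|^2)/(34560\,\mathrm{OPT})$.*

**Proof.** Take a $1/3$-correct policy of cost at most $2\,\mathrm{OPT}$, and cut it off after $T=\lfloor24\,\mathrm{OPT}\rfloor$ queries. By Markov's inequality, it still names each type correctly with probability at least $7/12$. For $m\ne m'$ this gives $\mathrm{TV}(\mathbf P_m,\mathbf P_{m'})\ge1/6$, and so $h(\mathbf P_m,\mathbf P_{m'})\ge1/72$. By Observation 1(i) and Lemma 10,
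$$\frac{1-\|w\|^2}{72}\le\mathbb E\,h(\mathbf P_m,\mathbf P_{m'})\le20\,TF_w^*\le480\,\mathrm{OPT}\cdot F_w^*.\qquad\square$$

**Proof of Theorem 5.** Let $m^*$ be the true type. For $m\ne m^*$, the ratio $\Lambda_m/\Lambda_{m^*}$ is a nonnegative martingale starting at $1$. It reaches $M/\delta$ with probability at most $\delta/M$. So a wrong type is named with probability at most $\delta$.

To bound the stopping time $\tau$, imagine that the policy keeps asking forever. Let $Z_t$ be the value after $t$ queries of
$$\sum_{m\ne m'}\frac{(\Lambda_m\Lambda_{m'})^{1/4}}{\Lambda_{m^*}^{1/2}},$$
where the sum is over ordered pairs. When $S$ is asked, the term of $(m,m')$ is multiplied in expectation by
$$\sum_\ell P^S_{m^*}(\ell)^{1/2}\big(P_m^S(\ell)P_{m'}^S(\ell)\big)^{1/4}\le\sqrt{1-h(P_m^S,P_{m'}^S)}\le1-\tfrac12h(P_m^S,P_{m'}^S),$$
by the Cauchy–Schwarz inequality. The terms are proportional to $w(m)w(m')$, where $w$ is the belief used by the policy. By Theorem 3 and Lemma 15,
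$$\mathbb E[Z_{t+1}\mid\text{past}]\le Z_t\Big(1-\frac{F_w(S)}{2(1-\|w\|^2)}\Big)\le(1-\lambda)Z_t,\qquad \lambda=\frac1{69120\,C_0\,\mathrm{OPT}} .$$

If $\tau>t$, then some $m\ne m^*$ has $\Lambda_m>(\delta/M)\Lambda_{m^*}$ at time $t$. The term of $(m,m^*)$ then shows that $Z_t>(\delta/M)^{1/4}$. Since $Z_0\le M^2$, Markov's inequality gives $\Pr[\tau>t]\le\min\{1,(M/\delta)^3e^{-\lambda t}\}$. Summing over $t$ yields $\mathbb E\tau=O(\lambda^{-1}\log(M/\delta))$. $\square$

The two Bayesian theorems share the following step.

**Lemma 16.** *Consider a policy that asks $N$ queries and takes the Bayes decision. Let $w_t$ be the posterior after $t$ queries. If $\sum_{t=0}^{N-1}\mathbb EF^*_{w_t}\le G$, then*
$$\sqrt{\mathrm{Risk}(N)}\le\sqrt{\mathrm{Risk}^*(T)}+\sqrt{20\,TG/N}.$$

**Proof.** Fix $t<N$ with $\mathbb EF^*_{w_t}\le G/N$, and fix an optimal $T$-query policy. We compare two joint laws of the type, the first $t$ rounds, and a decision.

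Under $\mathcal P$, the decision comes from a fresh run of the optimal policy with the same user. Its expected loss is $\mathrm{Risk}^*(T)$.

Under $\mathcal Q$, the decision comes from a transcript drawn from the law $\mathbf Q$ of Lemma 10 for the belief $w_t$. This decision uses only the first $t$ rounds and independent randomness. Its expected loss is therefore at least $\mathrm{Risk}(N)$.

Given the first $t$ rounds, the type has law $w_t$. Lemma 10 and data processing give $h(\mathcal P,\mathcal Q)\le10\,TG/N$. Since the loss lies in $[0,1]$, the triangle inequality in $L_2$ gives
$$\big|\sqrt{\mathbb E_{\mathcal Q}\,\mathrm{loss}}-\sqrt{\mathbb E_{\mathcal P}\,\mathrm{loss}}\big|\le\sqrt{2h(\mathcal P,\mathcal Q)} .\qquad\square$$

**Proof of Theorem 6.** Let $S_t$ be the slate asked at posterior $w_t$. By Observation 1(ii) and the chain rule for mutual information,
$$\sum_{t<N}\mathbb EF_{w_t}(S_t)\le\sum_{t<N}\mathbb EI_{w_t}(S_t)=I(\text{type};\text{transcript}). \tag{5}$$
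The right side is at most $H(\pi)$. By Theorem 3, Lemma 16 applies with $G=C_0H(\pi)$. $\square$

**Proof of Theorem 7.** Observation 1 and Lemmas 10 and 16 do not use finiteness of the set of types. Inequality (5) also remains valid, because the samples are independent of the true type given the past.

Fix a posterior $w$ and let $r=\lceil Nk\log n\rceil$. Let $\hat F$ be the disagreement under the empirical distribution of the $2r$ samples, and let $\hat S$ be the returned slate. For a fixed slate, $\mathbb E\hat F(S)=(1-\frac1{2r})F_w(S)$. So Theorem 3 gives
$$\mathbb E\hat F(\hat S)\ge F_w^*/(2C_0).$$

Next, $\hat F(S)$ is at most the average of $h$ over pairs of distinct samples. Following Hoeffding (1963), write that average as an average over perfect matchings of means of $r$ independent terms. Jensen's inequality and $e^x\le1+2x$ on $[0,1]$ give $\mathbb Ee^{r\hat F(S)}\le e^{2rF_w(S)}$. There are at most $n^k$ slates, so
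$$\mathbb E\max_S\big(\hat F(S)-2F_w(S)\big)\le\frac{k\log n}{r}\le\frac1N .$$
Together these show $F_w^*\le4C_0\,\mathbb EF_w(\hat S)+2C_0/N$. By (5), Lemma 16 applies with $G=4C_0(\Gamma_N+1)$.

For linear utilities, let $X$ be the transcript of an $N$-query policy. Let $\tilde\theta=\theta+\zeta$, where $\zeta$ is an independent centered Gaussian vector with variance $1/N$ in each direction. Then
$$I(\theta;X)\le I(\theta;\tilde\theta)+I(\theta;X\mid\tilde\theta)\le\tfrac d2\log(1+N\sigma^2)+\mathbb E\,\mathrm{KL}(\mathbf P_\theta\|\mathbf P_{\tilde\theta}),$$
using the capacity of the Gaussian channel for the first term.

For each slate, $\mathrm{KL}(P^S_\theta\|P^S_{\tilde\theta})$ is a Bregman divergence of the function $\theta\mapsto\log v_\theta(S^+)$. Its Hessian is a covariance matrix of the $\phi_\ell$, and so has norm at most $1$. Each query thus contributes at most $\|\zeta\|^2/2$. The last term is therefore at most $N\,\mathbb E\|\zeta\|^2/2=d/2$. $\square$

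## Appendix E: Proof of Theorem 8

Both reductions use $O=\emptyset$.

**Part (a).** Given a set system on $u$ elements and an integer $t\le u$, it is NP-hard to distinguish whether $t$ sets cover the universe or every cover needs more than $\frac t2\log u$ sets (Dinur and Steurer 2014). Add all singletons, which does not change the cover number, and take $u$ disjoint copies of the system.

The items are the sets and one extra item $a$, and $k=2$. There is a null type and one type per element, so $M=u^2+1$. Let $V=2ut/\delta$. The null type gives weight $V$ to $a$ and weight $1$ to every set. Type $e$ differs from it only in giving weight $V^2$ to the sets containing $e$.

*Suppose the original system has a cover of size $t$.* Compare $a$ with each of the $ut$ sets that cover the copies. If $a$ always wins, name the null type. Otherwise take the first winning set, compare $a$ with each singleton of that set, and name the element that wins. This takes at most $2ut$ queries. In each of them the item of smaller weight wins with probability at most $1/V$. Hence $\mathrm{OPT}_\delta\le2ut$.

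A policy with the stated ratio then has cost at most $\frac6{100}ut\log u$, since $M\le u^3$. It asks more than $\frac14ut\log u$ queries with probability at most $1/4$.

*Suppose every cover needs more than $\frac t2\log u$ sets.* Consider the event that the policy names the null type without showing any set containing $e$. It has the same probability under type $e$ as under the null type, and so that probability is at most $\delta$. By a union bound, under the null type the displayed sets cover all elements with probability at least $1-M\delta=3/4$. Covering them takes more than $\frac14ut\log u$ queries.

Simulating the policy under the null type up to this threshold distinguishes the two cases in randomized polynomial time.

**Part (b).** Let $\eta=\epsilon/4$, where we may assume $\epsilon<1$. For a graph on the vertex set $[p]$, it is NP-hard to distinguish whether its independence number is at least $p^{1-\eta}$ or at most $p^\eta$ (Zuckerman 2007).

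The items are the vertices and an extra item $a$, and $k=n=p+1$. Each of the two types has one ranking per vertex $i$. For type 1, it lists the neighbors of $i$ that are smaller than $i$, then $i$, then $a$, then everything else. For type 2 it is the same ranking with $i$ and $a$ exchanged.

On a slate $S$, the two rankings of $i$ give different answers exactly when $a,i\in S$ and $S$ contains no smaller neighbor of $i$. Such vertices form an independent set. For each of them, type 2 answers $a$ and type 1 does not.

*Suppose there is an independent set $J$ of size at least $p^{1-\eta}$.* On $J\cup\{a\}$, the two types' probabilities of answering $a$ differ by at least $p^{-\eta}$. Repeating this query shows $\mathrm{OPT}_{1/3}=O(p^{2\eta})$. A policy with the stated ratio has cost $O(p^{1-2\eta})$. It asks more than $t=\lfloor p^{1-\eta}/6\rfloor$ queries with probability $O(p^{-\eta})$.

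*Suppose the independence number is at most $p^\eta$.* On every slate, the two answer distributions are within $p^{\eta-1}$ in total variation. The first $t$ rounds can therefore be coupled to agree except with probability $1/6$. Under type 1, a $1/3$-correct policy names type 1 within $t$ queries with probability at most $1/3+1/6$. It eventually names type 1 with probability at least $2/3$. So it asks more than $t$ queries with probability at least $1/6$.

Simulation under type 1 again distinguishes the cases. $\square$

## Appendix F: Examples for Greedy Slates and for Pairs

**Disagreement is neither monotone nor submodular.** Take $O=\emptyset$, ordinary items $1,\dots,k$, and two more items $b,b'$. The types are as follows.

- The null type gives weight $1$ to each ordinary item and $V^2$ to each of $b,b'$.
- For each ordinary item $\ell$, a type of probability $\eta$ differs from the null type by giving $\ell$ weight $V$.
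- One more type, of probability $3\eta$, differs from the null type by giving $b$ weight $V^3$.

The null type has the remaining probability. Letting $V\to\infty$, the disagreement to first order in $\eta$ is:

| Slate | Disagreement |
|---|---|
| $j$ ordinary items only | $2j\eta\,(1-j^{-1/2})$ |
| contains exactly one of $b,b'$ | $0$ |
| contains both $b$ and $b'$ | $6\eta\,(1-2^{-1/2})$ |

Adding $b$ to $\{1,\dots,k\}$ removes all disagreement, so $F$ is not monotone. Adding $b'$ gains nothing at $\{1\}$ but gains a positive amount at $\{1,b\}$, so $F$ is not submodular. The best pair is $\{b,b'\}$. Every extension of it has disagreement $O(\eta)$, while the optimum is $\Omega(k\eta)$.

**Pairs can lose a factor $\Omega(k)$.** Take items $a,1,\dots,p$ with $p\ge k$. The null type gives weight $V$ to $a$ and $1$ to the other items. Type $\ell$ differs from it by giving item $\ell$ weight $V^2$. For large $V$, the type can be identified with $\lceil p/(k-1)\rceil$ slates of size at most $k$, each containing $a$. On the other hand, as in Appendix E(a), any $1/3$-correct policy must show each item $\ell$ under the null type with probability at least $1/3$. A policy restricted to pairs therefore has cost at least $p/6$.
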